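# Sparse Sampling Kaczmarz-Motzkin Method with Fast Linear Convergence on Both Sides of the Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse sampling Kaczmarz-Motzkin (SSKM) method converges linearly, but its known contraction factor involves the worst column submatrix and the smallest nonzero entry of the limit. On underdetermined Gaussian systems this factor is exponentially close to one. We first prove a factor that is strictly smaller for every system. We then treat $m\times n$ Gaussian systems with $m$ proportional to $n$, for any signal whose nonzero entries are not small compared with the threshold. Away from the phase transition of exact recovery, $O(m)$ iterations per digit suffice, whether or not the signal is recovered. At the transition, polynomially many suffice. The main tool is an exact formula for the joint law of the matrix and the solution.

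## 1. Introduction

The Kaczmarz method solves a large linear system $Ax=b$, $A\in\mathbb R^{m\times n}$, by projecting onto one equation at a time. We assume throughout that the rows $a_i$ have unit norm and that $b\neq0$ lies in the range of $A$. Strohmer and Vershynin [2] proved a linear rate when the equation is drawn at random. To obtain sparse solutions, the authors of [3] added the soft thresholding operator $S_\lambda(z)=\operatorname{sign}(z)\max\{|z|-\lambda,0\}$, $\lambda>0$:

$$z_{k+1}=z_k-\eta_ka_{i_k},\qquad x_{k+1}=S_\lambda(z_{k+1}).\tag{1.1}$$

Started from $z_0=0$, this iteration aims at the solution $\hat x$ of

$$\min_x\ f(x):=\lambda\|x\|_1+\tfrac12\|x\|_2^2\quad\text{s.t.}\quad Ax=b.\tag{1.2}$$

Schöpfer and Lorenz [4] proved linear convergence of (1.1) for random $i_k$. Yuan, Zhang and Wang [1] introduced the SSKM method, which uses the most violated of $\beta_k$ sampled equations, as in [5]. By their main theorem, the Bregman distance to $\hat x$ contracts in expectation by the factor $1-\beta_k\nu_0/(\gamma_km)$, where $1\le\gamma_k\le\beta_k$ and

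$$\nu_0=\frac{\tilde\sigma_{\min}^2(A)}{2}\cdot\frac{|\hat x|_{\min}}{|\hat x|_{\min}+2\lambda}.\tag{1.3}$$

Here $|\hat x|_{\min}$ is the smallest nonzero modulus of an entry of $\hat x$. The number $\tilde\sigma_{\min}(A)$, taken from [4], is the smallest positive singular value over **all column submatrices** of $A$; see [7, Example 4.6]. This minimum is not spelled out in [1], but it cannot be omitted (Remark 4.3).

Later work has added acceleration [7], adaptive sampling [8], averaging [9], momentum [10] and other geometries [11]. These analyses take as input the error bound behind (1.3), a variant of it, or an error bound with an unspecified constant. Unfortunately, $\nu_0$ is tiny even for the standard test problem. For a Gaussian matrix with $n=2m-1$, Shmalo [12] showed that the worst square submatrix has least singular value $4^{-m+o(m)}$. Thus (1.3) guarantees no progress within $16^{m-o(m)}$ iterations, and taking a square root by acceleration still leaves an exponential bound.

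We ask whether the method can really be this slow on such systems, and show that with high probability it is not. We replace $\nu_0$ by a constant $\nu$ and prove the bounds in Table 1. In the Gaussian rows of the table, $b=Ax^\natural$ for an arbitrary signal $x^\natural$. The number $d$ is the location of the phase transition at which (1.2) begins to recover $x^\natural$, and $\rho=|x^\natural|_{\min}/(|x^\natural|_{\min}+\lambda)$.

**Table 1.** Lower bounds on $\nu$. One digit costs $O(m/\nu)$ iterations. The constant $c$ depends only on the range allowed for $m/n$, and $\delta$ is a failure probability.

| Result | System | Lower bound on $\nu$ |
|---|---|---|
| [1], [4] | any | $\nu_0$, exponentially small in the Gaussian case |
| Theorem 4.2 | any | $\max_t\sigma_t^2\,t/(t+4\lambda)>\nu_0$ |
| Theorem 4.4(a) | Gaussian, $m\ge d+\Delta n$ | $c\,\Delta^2\rho$ |
| Theorem 4.4(b) | Gaussian, $m\le d-\Delta n$ | $c\,\Delta^4\rho^4$ |
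| Theorem 4.4(c) | Gaussian, no condition on $d$ | $c\,\delta^6\rho^4n^{-17}$ |

Theorem 4.2 refines the projection argument of Lai and Yin [6], on which (1.3) rests. Part (a) of Theorem 4.4 uses the familiar Gaussian width method [13, 14], which has been linked to convergence speed in [15, 16].

Parts (b) and (c) are the main contribution. When recovery fails, $\hat x$ has at least $m$ nonzero entries, and its support depends on $A$. Restricted isometry and descent cone arguments at $x^\natural$ then say nothing about the selected columns. We instead compute the joint law of $A$ and $\hat x$ by a formula of Kac-Rice type [17]. It shows that the support contains surplus columns and is nearly as well conditioned as a set fixed in advance.

Three related ideas come from the Lasso literature. Zhou [18] derived exact densities from optimality conditions for a fixed design. The substitution in Lemma 5.2 is suggested by state evolution [19]. Miolane and Montanari [20] obtained local curvature by showing that the active set is smaller than $m$ by a margin.

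Section 2 collects preliminaries, and Section 3 recalls the method. Section 4 states both theorems and proves the general one. Section 5 proves the Gaussian one, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Basic notions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_m$ for the $m$-th singular value, and $\sigma^+_{\min}$ for the smallest positive one. For $J\subseteq[n]$, $A_J$ is the column submatrix, $\mathbb R^J$ is the coordinate subspace, and $u_J$ is the projection of $u$ onto it. Let $V=\mathcal R(A^T)$, and let $P$ be the orthogonal projector onto $V$.

The subgradients of $f$ at $x$ are the vectors $z=x+\lambda s$ with $\|s\|_\infty\le1$ and $s_j=\operatorname{sign}x_j$ whenever $x_j\neq0$. Equivalently, $x=S_\lambda(z)$. The conjugate $f^*=\frac12\|S_\lambda(\cdot)\|^2$ has the 1-Lipschitz gradient $S_\lambda$. A feasible $x$ solves (1.2) if and only if $\partial f(x)\cap V\ne\emptyset$.

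### 2.2. Bregman distance

For $z\in V$, write $x=S_\lambda(z)$, $z=x+\lambda s$ and $e=x-\hat x$. The Bregman distance from $x$ to $\hat x$ is

$$D(z)=f^*(z)-\langle z,\hat x\rangle+f(\hat x)=\sum_jD_j,\qquad D_j=\tfrac12e_j^2+\lambda(|\hat x_j|-s_j\hat x_j).$$

The last term lies in $[0,2\lambda|\hat x_j|]$ and vanishes unless $|e_j|\ge|\hat x_j|>0$. Hence

$$\|e\|^2\le2D(z)\le(1+4\lambda/|\hat x|_{\min})\|e\|^2.\tag{2.1}$$

**Definition 2.1.** The error bound constant $\nu$ is the largest number such that $2\nu D(z)\le\|Ax-b\|^2$ for all $z\in V$.

### 2.3. Gaussian matrices

A Gaussian matrix or vector has independent $N(0,1)$ entries. For a subset $T$ of the unit sphere, let $\operatorname{width}(T)=\mathbb E\sup_{e\in T}\langle g,e\rangle$ with $g$ Gaussian.

**Theorem 2.2** (Gordon [21]; see also [14]). *Let $\Gamma$ be an $M\times N$ Gaussian matrix, $T$ a closed subset of the unit sphere of $\mathbb R^N$, and $\theta>0$. Each of the inequalities*

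$$\min_{e\in T}\|\Gamma e\|>\sqrt M-1-\operatorname{width}(T)-\theta,\qquad\|\Gamma\|<\sqrt M+\sqrt N+\theta$$

*fails with probability at most $e^{-\theta^2/2}$.*

For a closed convex cone $K$ with polar $K^\circ$, put

$$\alpha_1(K)=\min_{e\in K^\circ,\ \|e\|=1}\|Pe\|,\qquad\alpha_2(K)=\min_{z\in K,\ \|z\|=1}\operatorname{dist}(z,V).$$

The reciprocal of $\max\{\alpha_1,\alpha_2\}$ is the Grassmann condition number [22].

**Theorem 2.3** (Amelunxen and Bürgisser [23]). *Let $K\subset\mathbb R^n$, $n\ge3$, be a closed convex pointed cone with nonempty interior. Let $V$ be the row space of an $m\times n$ Gaussian matrix, $m<n$. For $\theta>n^{3/2}$,*

$$\mathbb P\big(\max\{\alpha_1(K),\alpha_2(K)\}<1/\theta\big)\le6\sqrt{m(n-m)}/\theta.$$

The same bound holds for $K=\operatorname{cone}Z$ whenever $Z$ is compact and convex and $0\notin Z$. To see this, apply it to the cone $K'$ over a small closed neighborhood of $Z$. We have $\alpha_2(K')\le\alpha_2(K)$. As the neighborhood shrinks, the polars increase to a dense subset of $K^\circ$, so $\alpha_1(K')\to\alpha_1(K)$. Fatou's lemma gives the claim.

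## 3. Sparse sampling Kaczmarz-Motzkin method

We study the algorithm of [1] without modification. It starts from $z_0=x_0=0$ and applies (1.1), so $z_k\in V$ for all $k$. Write $r=Ax_k-b$.

### 3.1. Sampling rule

A subset $\tau_k\subseteq[m]$ of size $\beta_k$ is drawn uniformly, and $i_k$ maximizes $|r_i|$ over $\tau_k$. Following [1, 5], set

$$\gamma_k=\frac{\sum_{|\tau|=\beta_k}\|r_\tau\|^2}{\sum_{|\tau|=\beta_k}\|r_\tau\|_\infty^2}\in[1,\beta_k],$$

with $\gamma_k=\beta_k$ if $r=0$. Each index belongs to a fraction $\beta_k/m$ of the subsets. Writing $\mathbb E_k$ for expectation given the past, we get

$$\mathbb E_k\,r_{i_k}^2=\frac{\beta_k}{\gamma_km}\|r\|^2.\tag{3.1}$$

### 3.2. Bregman projection procedure

The *inexact step* is $\eta_k=r_{i_k}$. The *exact step* minimizes $f^*(z_k-\eta a_{i_k})+\eta b_{i_k}$ over $\eta$, which gives the Bregman projection onto the selected hyperplane.

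**Lemma 3.1** (cf. [3]). *Both steps satisfy $D(z_{k+1})\le D(z_k)-\frac12r_{i_k}^2$. The inexact step also satisfies $D(z_{k+1})\ge D(z_k)-r_{i_k}^2$.*

*Proof.* The function $\eta\mapsto D(z_k-\eta a_{i_k})$ is convex. Its derivative is 1-Lipschitz and equals $-r_{i_k}$ at $0$. This gives both inequalities at $\eta=r_{i_k}$. The exact step minimizes the same function. ∎

## 4. Linear convergence of the SSKM method

We begin with the error bound. Let $I=\operatorname{supp}\hat x$ and $I_t=\{j:|\hat x_j|\ge t\}$. Call $t>0$ *admissible* if $\mathcal R(A_{I_t})=\mathcal R(A_I)$, and set

$$\sigma_t=\min_{J\supseteq I_t}\sigma^+_{\min}(A_J)\ \ge\ \tilde\sigma_{\min}(A).$$

The value $t=|\hat x|_{\min}$ is always admissible. If $A_{I_t}$ has rank $m$, then $t$ is admissible and $\sigma_t=\sigma_m(A_{I_t})$, so only one submatrix is involved.

**Lemma 4.1.** *For every admissible $t$, we have $\nu\ge\sigma_t^2\,t/(t+4\lambda)$.*

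*Proof.* Let $z=A^Ty$. Let $\hat y$ be the projection of $y$ onto the nonempty polyhedron $\{y':A^Ty'\in\partial f(\hat x)\}$. Put $\hat z=A^T\hat y$, $h=z-\hat z$ and $M^2=\|h_{I_t}\|^2+\|x_{I^c}\|^2$.

The vector $y-\hat y$ lies in the normal cone at $\hat y$. By admissibility, this cone is $\mathcal R(A_{I_t})$ plus the cone generated by the signed columns $\hat z_jA_{\{j\}}$ with $j\notin I$ and $|\hat z_j|=\lambda$. Apply Carathéodory's theorem modulo $\mathcal R(A_{I_t})$. We obtain $y-\hat y=A_Jv$ with $J=I_t\cup J'$ and $J'\subseteq I^c$. The columns in $J'$ are independent modulo $\mathcal R(A_{I_t})$, and $v_j\hat z_j=\lambda|v_j|$ on $J'$.

We may take $v_{I_t}\perp\ker A_{I_t}$. Then $v\perp\ker A_J$, so $\|v\|\le\|y-\hat y\|/\sigma_t$. On $J'$ we have $v_jh_j\le|v_j|(|z_j|-\lambda)\le|v_j||x_j|$. Therefore $\|y-\hat y\|^2=\sum_{j\in J}v_jh_j\le\|v\|M$, and

$$\|y-\hat y\|\le M/\sigma_t.\tag{4.1}$$

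Set $\alpha=(t+4\lambda)/(t+2\lambda)\in(1,2)$ and $\alpha'=\alpha(2-\alpha)\in(0,1)$. We claim that

$$D(z)\le\alpha\langle e,h\rangle-\tfrac{\alpha'}2M^2,\tag{4.2}$$

and check this coordinate by coordinate.

- For $j\in I\setminus I_t$, we have $0\le D_j\le e_jh_j$, because $e_jh_j$ is the sum of $D_j$ and the reverse Bregman distance.
- For $j\notin I$, we have $D_j=\frac12x_j^2$ and $e_jh_j\ge x_j^2$. Hence $D_j\le\alpha e_jh_j-\frac{\alpha'}2x_j^2$.
- For $j\in I_t$, we need $D_j\le\alpha e_jh_j-\frac{\alpha'}2h_j^2$. Assume $\hat x_j>0$ by symmetry. If $s_j=1$, then $h_j=e_j$ and the inequality is clear. Otherwise $p:=-e_j\ge\hat x_j\ge t$ and $q:=\lambda(1-s_j)\in(0,2\lambda]$. Then $h_j=-(p+q)$ and $D_j\le\frac12p^2+pq$. The ratio $\phi=p/(p+q)$ is at least $t/(t+2\lambda)=2-\alpha$, so
$$\alpha e_jh_j-\tfrac{\alpha'}2h_j^2-D_j\ge\tfrac12h_j^2(\phi+\alpha)(\phi-2+\alpha)\ge0.$$

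This proves (4.2). Since $\langle e,h\rangle=\langle Ae,y-\hat y\rangle$, (4.1) gives

$$D(z)\le\frac{\alpha\|Ae\|M}{\sigma_t}-\frac{\alpha'}2M^2\le\frac{\alpha^2\|Ae\|^2}{2\alpha'\sigma_t^2}=\frac{t+4\lambda}{2t\sigma_t^2}\|Ax-b\|^2.\qquad∎$$

**Theorem 4.2 (General case).** *For either step and any sample sizes, the SSKM iterates satisfy*

$$\mathbb E_kD(z_{k+1})\le\Big(1-\frac{\beta_k\nu}{\gamma_km}\Big)D(z_k),\qquad\mathbb E\|x_k-\hat x\|^2\le2\Big(1-\frac\nu m\Big)^kf(\hat x),\tag{4.3}$$

*where*

$$\nu\ \ge\ \max_{t\ \mathrm{admissible}}\ \frac{t\,\sigma_t^2}{t+4\lambda}\ >\ \nu_0.$$

**Remark 4.3.** One cannot simply put $\sigma^+_{\min}(A)$ in (1.3). Take $\lambda=1$ and the rows $(2,1,0)/\sqrt5$ and $(0,\epsilon,1)/\sqrt{1+\epsilon^2}$. The vector $\hat x=(1+2\epsilon,0,0)$ solves (1.2) with $b=A\hat x$, since $(2+2\epsilon,1,-1)\in V\cap\partial f(\hat x)$. For $h=4\epsilon/5$, the point $z=(2+2h,1+h,0)\in V$ has $e=(-h/2,h,0)$ and $\|Ae\|\le\epsilon h$. Thus $\nu\le\epsilon^2$, although $|\hat x|_{\min}\ge1$ and both singular values of $A$ tend to $1$ as $\epsilon\to0$.

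*Proof of Theorem 4.2.* Lemma 3.1, (3.1) and Definition 2.1 give the first inequality. The second follows from $\gamma_k\le\beta_k$, $D(0)=f(\hat x)$ and (2.1). The bound on $\nu$ is Lemma 4.1, and the choice $t=|\hat x|_{\min}$ already gives more than $\nu_0$. ∎

Next, we consider Gaussian systems. Fix a signal $x^\natural\ne0$. For $0<a\le\|x^\natural\|_\infty$, define

$$Z_a=\{x^\natural+\lambda s:\ \|s\|_\infty\le1,\ s_j=\operatorname{sign}x^\natural_j\text{ whenever }|x_j^\natural|\ge a\},$$

$$K_a=\operatorname{cone}Z_a,\qquad d_a=\mathbb E\operatorname{dist}^2(g,K_a),\qquad\rho_a=\frac a{a+\lambda}.$$

We drop the subscript when $a=|x^\natural|_{\min}$. Then $Z=\partial f(x^\natural)$, and $d$ is the statistical dimension of the descent cone, which locates the phase transition [13].

**Theorem 4.4 (Gaussian case).** *Let $\kappa\ge2$ and $1/\kappa\le m/n\le1-1/\kappa$. Fix any $\lambda>0$ and $x^\natural\neq0$. Let $A$ be an $m\times n$ Gaussian matrix with its rows normalized, and let $b=Ax^\natural$. There are $c,C>0$, depending only on $\kappa$, such that the constant $\nu$ in (4.3) obeys the following bounds for $\Delta,\delta\in(0,1)$.*

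*(a) If $m\ge d+\Delta n$, then with probability at least $1-Ce^{-c\Delta^2n}$,*
$$\hat x=x^\natural\quad\text{and}\quad\nu\ge c\,\Delta^2\rho.$$

*(b) If $m\le d_a-\Delta n$ for some $a$, then with probability at least $1-Cn^6e^{-c\Delta^2\rho_a^2n}$,*
$$\hat x\ne x^\natural\quad\text{and}\quad\nu\ge c\,\Delta^4\rho_a^4.$$

*(c) In every case, with probability at least $1-\delta-Ce^{-cn}$,*
$$\nu\ge c\,\delta^6\rho^4n^{-17}.$$

**Remark 4.5.** Part (b) does not involve $|\hat x|_{\min}$, and it allows arbitrarily small entries in $x^\natural$. Indeed, $d_a\ge\#\{j:|x_j^\natural|\ge a\}-1$, because $K_a$ restricted to these coordinates is a ray. For example, if $n=2m$ and at least $0.6n+1$ entries have modulus at least $\lambda$, then $\nu\ge c$ with high probability, whatever the other entries are.

**Remark 4.6.** For fixed $\Delta$ and fixed $\rho$ or $\rho_a$, parts (a) and (b) give $\mathbb E\|x_k-\hat x\|^2\le\varepsilon f(\hat x)$ after $O(m\log(2/\varepsilon))$ iterations. For the inexact step, the order of the contraction is then optimal. Lemma 3.1, (3.1) and (2.1) give

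$$\mathbb E_kD(z_{k+1})\ge\Big(1-\frac{2\beta_k\|A\|^2}{\gamma_km}\Big)D(z_k),$$

and $\|A\|\le C$ with high probability. So the true factor is $1-\Theta(\beta_k/(\gamma_km))$ at every iteration.

## 5. Proof of the Gaussian case

### 5.1. Setup

The constants $c,C$ depend only on $\kappa$ and may change from line to line. We may assume that $n$ is large in terms of $\kappa$, since otherwise the claims are void for large $C$. Scaling $x^\natural$, $\lambda$ and $a$ together leaves $\nu$, $d_a$ and $\rho_a$ unchanged. We therefore normalize

$$\|x^\natural\|+\lambda\sqrt n=\sqrt n,$$

which implies $\lambda\le1$.

Let $G$ be the Gaussian matrix before row normalization. By Theorem 2.2, the event

$$\Omega=\big\{c\sqrt n\le\sigma_m(G)\le\|G\|\le3\sqrt n,\ \ \|Gx^\natural\|\ge\tfrac12\sqrt m\,\|x^\natural\|\big\}$$

has probability at least $1-Ce^{-cn}$. On $\Omega$ every row of $G$ has norm at most $3\sqrt n$, so

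$$\|Ae\|\ge c\|Pe\|,\qquad\sigma_m(A_J)\ge\sigma_m(G_J)/(3\sqrt n).\tag{5.1}$$

Let $\hat w=x^\natural-\hat x$. Almost surely, $\hat w\ne0$ implies that $\hat x$ has at least $m$ nonzero entries. To see this, fix $J$ with $|J|<m$. If $x^\natural\notin\mathbb R^J$, then $Gx^\natural\notin\mathcal R(G_J)$ almost surely. If $x^\natural\in\mathbb R^J$, then $x^\natural$ is the only feasible point in $\mathbb R^J$, because $G_J$ is injective.

Any $m$ columns of $G$ are almost surely independent. So on $\{\hat w\ne0\}$ there is a unique $\hat y$ with $\hat u:=G^T\hat y\in\partial f(\hat x)$, and $\hat u\perp\hat w$.

Writing $\hat u=\hat x+\lambda s$, we get $\|\hat u\|^2=\langle\hat u,x^\natural+\lambda s\rangle\le\sqrt n\|\hat u\|$. In the other direction, $\|\hat u\|\ge\lambda\sqrt m$ and $\|\hat u\|\ge\|\hat x\|\ge\|Gx^\natural\|/\|G\|$. Thus, on $\Omega\cap\{\hat w\neq0\}$,

$$c\sqrt n\le\|\hat u\|\le\sqrt n,\qquad c\le\|\hat y\|\le C,\qquad\|\hat w\|\le2\sqrt n.\tag{5.2}$$

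For $0<\vartheta\le1$, put $\Omega_\vartheta=\Omega\cap\{\|\hat w\|\ge\vartheta\sqrt n\}$.

### 5.2. The law of the solution

To any $u\in\mathbb R^n$ we attach

$$w=x^\natural-S_\lambda(u),\quad I=\{j:|u_j|>\lambda\},\quad I_t=\{j:|u_j|\ge\lambda+t\},\quad N=|I|.$$

At $u=\hat u$ these agree with the earlier notation. Let $\Sigma=\{u:\langle u,w\rangle=0,\ w\ne0,\ N\ge m\}$. Let $d\Sigma$ be surface measure on $\Sigma$ divided by $\|w-u_I\|$. For $y\ne0$ and $u\in\Sigma$, define

$$\tilde G=yu^T/\|y\|^2+Q_yGQ_w,$$

where $Q_v$ is the projector onto $v^\perp$. This is a Gaussian matrix conditioned on $\tilde G^Ty=u$ and $\tilde Gw=0$.

**Lemma 5.1.** *For every Borel function $F\ge0$,*

$$\mathbb E\big[F(G,\hat y,\hat u);\hat w\ne0\big]=\int_{\mathbb R^m}\!\int_\Sigma\frac{e^{-\|u\|^2/(2\|y\|^2)}\ \mathbb E\big[F(\tilde G,y,u)\det(\tilde G_I\tilde G_I^T)\big]}{(2\pi)^{(m+n-1)/2}\,\|y\|^{n-1}\|w\|^{m-1}}\,d\Sigma(u)\,dy.$$

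*Proof.* Fix a sign pattern $\xi\in\{0,\pm1\}^n$ whose support $I$ has at least $m$ elements. On the cell $\{u:\operatorname{sign}S_\lambda(u)=\xi\}$ we have $w=x^\natural+\lambda\xi-u_I$. In this proof we use that affine formula for all $u$.

The function $\langle u,w\rangle$ has gradient $w-u_I$. If the function and its gradient both vanish, then $w=u_I=0$. So

$$\mathcal M=\{(u,y):\langle u,w\rangle=0,\ w\ne0,\ y\ne0\}$$

is a smooth hypersurface of $\mathbb R^{n+m}$.

When $G_I$ has rank $m$, the equations $u=G^Ty$ and $Gw=0$ have a unique solution $\Phi(G)=(u,y)$, which is smooth in $G$. Restrict $\Phi$ to the open set where $y\neq0$ and $w\ne0$. It then takes values in $\mathcal M$. If $u$ lies in the cell, then $(u,y)=(\hat u,\hat y)$. Conversely, almost every $G$ with $\hat w\neq0$ and $\operatorname{sign}\hat x=\xi$ arises in this way.

Differentiating the two equations gives $L=T\circ d\Phi$, where

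$$L\dot G=(\dot G^Ty,\ \dot Gw),\qquad T(\dot u,\dot y)=(\dot u-G^T\dot y,\ G\dot u_I).$$

The map $L$ has range $(w,-y)^\perp$. In orthonormal bases starting with the directions of $y$ and $w$, one reads off that its nonzero singular values have product $\|y\|^{n-1}\|w\|^{m-1}\|(w,y)\|$.

A Schur complement gives $|\det T|=\det(G_IG_I^T)$. Moreover $T^T(w,-y)=(w-u_I,0)$, which is normal to $\mathcal M$. So $T$ maps the tangent space of $\mathcal M$ onto $(w,-y)^\perp$, with Jacobian $|\det T|\,\|(w,y)\|/\|w-u_I\|$. It follows that $\Phi$ is a submersion with normal Jacobian

$$\frac{\|y\|^{n-1}\|w\|^{m-1}\|w-u_I\|}{\det(G_IG_I^T)}.$$

The fiber over $(u,y)$ is the affine space $\{yu^T/\|y\|^2+Q_yXQ_w:X\in\mathbb R^{m\times n}\}$, with the zeros of the determinant removed. This space has dimension $(m-1)(n-1)$, and the two summands are orthogonal. The Gaussian density on it therefore equals $(2\pi)^{-(m+n-1)/2}e^{-\|u\|^2/(2\|y\|^2)}$ times the density of $\tilde G$. Apply the coarea formula, restrict $u$ to the cell, and sum over $\xi$. ∎

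We now examine the determinant. For a triple $(G,y,u)$ with $G^Ty=u$ and a set $J\subseteq I$, let

$$B_J:y^\perp\to\mathbb R^J\cap u^\perp$$

send $h$ to the orthogonal projection of $G^Th$. Write $\sigma(B_J)=\min_{\|h\|=1}\|B_Jh\|$, and let $\tilde B_J$ be the same map for $\tilde G$. One Gram-Schmidt step gives

$$\det(\tilde G_I\tilde G_I^T)=\frac{\|u_I\|^2}{\|y\|^2}\det W,\qquad W:=\tilde B_I^T\tilde B_I.\tag{5.3}$$

In orthonormal bases, $\tilde B_I$ is an $(N-1)\times(m-1)$ matrix. Its columns are independent centered normal vectors with a common covariance that is at most the identity. So $W$ can be coupled with a standard Wishart matrix $W_0\succeq W$. The determinant of $W_0$ is a product of independent variables $\chi^2_{N-1},\dots,\chi^2_{N-m+1}$. With $\Lambda_N=(N-1)!/(N-m)!$, this yields

$$\mathbb E\det W\le\Lambda_N,\qquad\mathbb E(\det W)^2\le n^2\Lambda_N^2,\qquad\mathbb E\operatorname{tr}\operatorname{adj}W\le m\Lambda_N.\tag{5.4}$$

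The second bound uses the telescoping product $\prod_{i=1}^{m-1}\frac{N-i+2}{N-i}\le n^2$. The third sums the means of the $m-1$ principal minors of order $m-2$.

The next lemma compares the law of the solution with a law having independent coordinates. It involves the negative binomial probabilities

$$\pi_p(N)=\binom{N-1}{m-1}p^m(1-p)^{N-m}.$$

**Lemma 5.2.** *Let $t>0$, and let $\ell$ be an integer with $0\le\ell\le m-2$. Let $\mathcal E$ be a Borel set of triples on which $|I\setminus I_t|\ge\ell$. Suppose that*

$$\mathbb E[\mathbf 1_{\mathcal E}(\tilde G,y,u)\det W]\le\omega(N)\Lambda_N\qquad\text{for all }y\neq0,\ u\in\Sigma.$$

*Then*

$$\mathbb P\big((G,\hat y,\hat u)\in\mathcal E,\ \Omega_\vartheta\big)\le\frac{Cn^4}\vartheta\binom n\ell\Big(\frac{Ct}\vartheta\Big)^\ell\sup_{m\le N\le n,\ 0<p\le1-c\vartheta}\omega(N)\pi_p(N).$$

*By (5.4), the choice $\omega=1$ is always allowed.*

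*Proof.* Apply Lemma 5.1 and (5.3), restricting $(y,u)$ to the region given by (5.2) and $\|w\|\ge\vartheta\sqrt n$. There $\|u_I\|^2/\|y\|^2\le Cn$. Use polar coordinates in $y$, with $r_1=\|y\|$. Also use the identity

$$\|w\|^{1-m}=\frac1{2^{(m-3)/2}\Gamma(\frac{m-1}2)}\int_0^\infty r_2^{-m}e^{-\|w\|^2/(2r_2^2)}\,dr_2.$$

After normalization, this integrand is the density of $\|w\|/\chi_{m-1}$. Since $\mathbb P(\sqrt m/2\le\chi_{m-1}\le2\sqrt n)\ge1/2$, we lose at most a factor $2$ by restricting $r_2$ to $[\vartheta/2,C]$. By the duplication formula, the constants combine to

$$\frac{2\pi^{m/2}}{\Gamma(\frac m2)}\cdot\frac{(m-1)!}{(2\pi)^{(m-1)/2}\,2^{(m-3)/2}\,\Gamma(\frac{m-1}2)}=2(m-1).$$

Put $g=u/r_1-w/r_2$. On $\Sigma$ we have $u\perp w$, so $\|g\|^2=\|u\|^2/r_1^2+\|w\|^2/r_2^2$. With $\varphi$ the standard normal density, the probability is therefore at most

$$Cn^2\int_c^C\!\!\int_{\vartheta/2}^Cr_1^{m-n}r_2^{-m}\int_\Sigma\mathbf 1_{\{|I\setminus I_t|\ge\ell\}}\,\omega(N)\binom{N-1}{m-1}\prod_{j=1}^n\varphi(g_j)\ d\Sigma(u)\,dr_2\,dr_1.$$

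We next remove the constraint $\langle u,w\rangle=0$. Split $\Sigma$ according to the positions and signs of the two entries of $u$ of largest modulus. There are at most $2n^2$ choices, and both positions lie in $I$. Since $\ell\le N-2$, at least $\ell$ of the other positions lie in $I\setminus I_t$.

With the other $n-2$ entries fixed, $\langle u,w\rangle$ is a constant minus the squared distance from the chosen pair to a fixed point. The constraint is thus a circle, and its length divided by the norm of the gradient in these two variables is $\pi$. That gradient vanishes only on a set of codimension two. By the coarea formula, we may integrate out the pair at the cost of a factor $\pi\max\varphi^2$. This leaves a Lebesgue integral over the other entries.

Each map $u_j\mapsto g_j$ is an increasing bijection of $\mathbb R$. Its slope is $1/r_1$ for $|u_j|<\lambda$ and $R:=1/r_1+1/r_2$ for $|u_j|>\lambda$. Change variables in the remaining entries. The resulting weight is

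$$r_1^{m-n}r_2^{-m}\cdot r_1^{n-N}R^{-(N-2)}\binom{N-1}{m-1}=R^2\pi_p(N),\qquad p=\frac{r_1}{r_1+r_2}\le1-c\vartheta.$$

Bound $\omega(N)\pi_p(N)$ by its supremum. What remains is a probability for independent standard normal variables $g_j$. The condition $j\in I\setminus I_t$ confines $g_j$ to two intervals of length $Rt\le Ct/\vartheta$. So at least $\ell$ indices satisfy it with probability at most $\binom n\ell(Ct/\vartheta)^\ell$. Finally, $\iint R^2\,dr_2\,dr_1\le C/\vartheta$. ∎

### 5.3. Conditioning of the selected columns

The following proposition says that a visible recovery error forces a good convergence rate.

**Proposition 5.3.** *For $\vartheta,t\in(0,1]$,*

$$\mathbb P(\Omega_\vartheta,\ \nu<c\vartheta^4)\le Cn^6e^{-c\vartheta^2n},\tag{5.5}$$

$$\mathbb P(\Omega_\vartheta,\ \nu<ct^2/n)\le Cn^5t/\vartheta^2.\tag{5.6}$$

*Proof.* We first show that, on $\Omega_\vartheta$ and for the triple $(G,\hat y,\hat u)$,

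$$|I_t|\ge m\quad\Longrightarrow\quad\nu\ge c\,t\,\sigma(B_{I_t})^2/n.\tag{5.7}$$

Put $J=I_t$, and assume $\sigma(B_J)>0$. Decompose $h\in\mathbb R^m$ as $h=h_1\hat y/\|\hat y\|+h'$ with $h'\perp\hat y$. Projecting $G^Th$ onto $\mathbb R^J\cap\hat u^\perp$ gives $\|h'\|\le\|G_J^Th\|/\sigma(B_J)$.

The set $J$ carries the largest entries of $\hat u$, so $\|\hat u_J\|/\|\hat y\|\ge\sqrt{m/n}\,\sigma_m(G)\ge c\sqrt n$. Hence

$$c\sqrt n\,|h_1|\le\|G_J^Th\|+3\sqrt n\|h'\|.$$

Together with $\sigma(B_J)\le3\sqrt n$, these bounds give $\sigma_m(G_J)\ge c\,\sigma(B_J)$. Now (5.7) follows from (5.1), Lemma 4.1 and $\lambda\le1$.

**Proof of (5.5).** Let $\ell=\lfloor c_1\vartheta n\rfloor$ and $t=c_2\vartheta^2$, where first $c_1$ and then $c_2$ are chosen small. We may assume that $\vartheta^2n$ exceeds a large constant, since otherwise (5.5) is void. Then $\ell\ge8\sqrt n$ and $1/\vartheta\le\sqrt n$. We apply Lemma 5.2 to three events. For the first and third we use it with $\ell=0$.

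*Few surplus columns: $N<m+2\ell$.* Take $\omega(N)=\mathbf 1_{\{N<m+2\ell\}}$. The number $\pi_p(N)$ is the probability that the $m$-th success in Bernoulli trials occurs at trial $N$. For $N<m+2\ell$, this requires fewer than $2\ell$ failures among the first $m$ trials. Their expected number is $m(1-p)\ge c\vartheta m\ge4\ell$. Chernoff's bound gives $\omega(N)\pi_p(N)\le e^{-c\vartheta n}$.

*Many small entries: $|I\setminus I_t|\ge\ell$.* Take $\omega=1$. For small $c_2$,

$$\binom n\ell\Big(\frac{Ct}\vartheta\Big)^\ell\le\Big(\frac{eCnt}{\vartheta\ell}\Big)^\ell\le e^{-\ell}.$$

*Poor conditioning: $|I_t|>m+\ell$ and $\sigma(B_{I_t})\le\ell/(8\sqrt n)$.* Fix $(y,u)$ with $|I_t|>m+\ell$. The space $\mathbb R^{I_t}\cap u^\perp\cap w^\perp$ has dimension $M\ge m+\ell-1$. Projecting $\tilde B_{I_t}$ onto it gives a standard $M\times(m-1)$ Gaussian matrix, and $\sqrt M-\sqrt{m-1}\ge\ell/(2\sqrt n)$. By Theorem 2.2, the event has probability at most $e^{-\ell^2/(32n)}$ under $\tilde G$. The Cauchy-Schwarz inequality and (5.4) then allow $\omega=ne^{-\ell^2/(64n)}$.

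Within $\Omega_\vartheta$, the three events have total probability at most $Cn^6e^{-c\vartheta^2n}$. Outside them, (5.7) gives $\nu\ge ct\ell^2/n^2\ge c\vartheta^4$.

**Proof of (5.6).** Lemma 5.2 with $\ell=1$ and $\omega=1$ gives $\mathbb P(I\ne I_t,\ \Omega_\vartheta)\le Cn^5t/\vartheta^2$. If $\sigma(\tilde B_I)^2\le t$, then $\det W\le t\operatorname{tr}\operatorname{adj}W$. So (5.4) allows $\omega=mt$ for the event $\sigma(B_I)^2\le t$, whose probability within $\Omega_\vartheta$ is therefore at most $Cn^5t/\vartheta$. Outside these two events, (5.7) gives $\nu\ge ct^2/n$. ∎

### 5.4. Proof of Theorem 4.4

We start with two deterministic facts.

First, let $z=x+\lambda s\in V$ with $x=S_\lambda(z)$, and put $e=x-x^\natural$. For $z'\in Z$, strong convexity gives $\langle z-z',e\rangle\ge\|e\|^2$. Also $\langle z,e\rangle=\langle z,Pe\rangle=\|Pe\|^2+\langle x^\natural+\lambda s,Pe\rangle$. Therefore

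$$\max_{z'\in Z}\langle z',e\rangle\le\sqrt n\,\|Pe\|.\tag{5.8}$$

Second, on $\Omega$ we have

$$\|\hat w\|\ge c\,\alpha_2(K_a)\,\rho_a\sqrt n.\tag{5.9}$$

Indeed, take $u=\hat x+\lambda s\in V\cap\partial f(\hat x)$. It is nonzero because $\hat x\ne0$. If $|x^\natural_j|\ge a$ and $s_j\ne\operatorname{sign}x_j^\natural$, then $|\hat w_j|\ge a$. Correcting these entries of $s$ shows that

$$\alpha_2(K_a)\|u\|\le\operatorname{dist}(u,Z_a)\le(1+2\lambda/a)\|\hat w\|.$$

If $\alpha_2(K_a)>0$, this forces $\hat w\ne0$, and (5.2) gives (5.9).

Below, $\zeta=x^\natural+\lambda\operatorname{sign}x^\natural$. Every $z'\in Z$ agrees with $\zeta$ on the support of $x^\natural$. In (a) and (b) we may assume $\Delta\sqrt n\ge8$, since otherwise the claims are void.

**Part (a).** Let $T$ be the set of unit vectors $e$ with $\max_{z'\in Z}\langle z',e\rangle\le\eta\sqrt n$. For any $\theta\ge0$, possibly depending on $g$,

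$$\operatorname{width}(T)\le\mathbb E\operatorname{dist}(g,\theta Z)+\eta\sqrt n\ \mathbb E\theta.$$

We choose $\theta$ in two cases, using a small constant $c_0\le1/2$.

- Suppose $\|\zeta\|\ge c_0\sqrt n$. Choose $\theta$ so that $\theta Z$ contains the projection of $g$ onto $K$. Then $\theta\le\|g\|/\|\zeta\|$, so $\mathbb E\theta\le1/c_0$. The first term is at most $\sqrt d$.
- Suppose $\|\zeta\|<c_0\sqrt n$. Then $\lambda\ge1/2$, and $x^\natural$ has at most $4c_0^2n$ nonzero entries. For constant $\theta$,
$$\mathbb E\operatorname{dist}^2(g,\theta Z)\le(4+\theta^2)c_0^2n+n\,\mathbb E(|g_1|-\theta/2)_+^2.$$
This is at most $m/4$ if we fix first $\theta$ large and then $c_0$ small, both in terms of $\kappa$.

In both cases $\operatorname{width}(T)\le\sqrt m-\Delta\sqrt n/2+C\eta\sqrt n$. Take $\eta=\Delta/(8C)$. By Theorem 2.2, with probability at least $1-Ce^{-c\Delta^2n}$, the event $\Omega$ holds and $\|Ge\|\ge\Delta\sqrt n/8$ on $T$. Then $\|Pe\|\ge\Delta/24$ on $T$.

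Since $f(\hat x)\le f(x^\natural)$, the vector $\hat x-x^\natural$ lies in $K^\circ\cap\ker P$. The unit vectors of $K^\circ$ belong to $T$, so $\hat x=x^\natural$.

Now take any $z\in V$. By (5.8), either $\|Pe\|\ge\eta\|e\|$ or $e/\|e\|\in T$. In both cases $\|Pe\|\ge c\Delta\|e\|$. Then (5.1) and (2.1) give $\nu\ge c\Delta^2\rho$.

**Part (b).** The space $V$ has the same law as the kernel of an $(n-m)\times n$ Gaussian matrix $\Gamma$, and $\operatorname{dist}(z,\ker\Gamma)\ge\|\Gamma z\|/\|\Gamma\|$. The projection of $g$ onto $K_a$ has mean squared norm $n-d_a$. So the unit vectors of $K_a$ have width at most

$$\sqrt{n-d_a}\le\sqrt{n-m}-\Delta\sqrt n/2.$$

By Theorem 2.2, $\alpha_2(K_a)\ge\Delta/12$ with probability at least $1-Ce^{-c\Delta^2n}$. By (5.9), the event $\Omega_\vartheta$ with $\vartheta=c\Delta\rho_a$ therefore has probability at least $1-Ce^{-c\Delta^2n}$. Now apply (5.5).

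**Part (c).** Put $\alpha=\delta/(6n^{3/2})$. By Theorem 2.3, $\max\{\alpha_1(K),\alpha_2(K)\}\ge\alpha$ with probability at least $1-\delta/2$. We work on this event and on $\Omega$.

Suppose $\alpha_1(K)\ge\alpha$. Then $\hat x=x^\natural$, as in (a). For $z\in V$, (5.8) shows that

$$e'=e-\sqrt n\|Pe\|\,\zeta/\|\z\!\|^2\Big|_{\z=\zeta}$$

lies in $K^\circ$; that is, $e'$ is obtained from $e$ by subtracting $\sqrt n\|Pe\|/\|\zeta\|^2$ times $\zeta$. The normalization gives $\|\zeta\|\ge\max\{\|x^\natural\|,\lambda\}\ge1/2$, so $\|e-e'\|\le2\sqrt n\|Pe\|$. Hence

$$\|e\|\le\|Pe'\|/\alpha+\|e-e'\|\le5\sqrt n\|Pe\|/\alpha.$$

By (5.1) and (2.1), $\nu\ge c\alpha^2\rho/n$, which is more than we need.

Suppose instead that $\alpha_2(K)\ge\alpha$. By (5.9), $\Omega_\vartheta$ holds with $\vartheta=c\alpha\rho$. Apply (5.6) with $t=c\delta\vartheta^2/n^5$. Outside an event of probability at most $\delta/2$,

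$$\nu\ge ct^2/n\ge c\,\delta^6\rho^4n^{-17}.\qquad∎$$

## 6. Conclusion

The contraction factor of the SSKM method in [1] has been strictly improved for every system. On underdetermined Gaussian systems with $\rho$ bounded below, the guaranteed number of iterations per digit drops from exponential to $O(m)$ on both sides of the phase transition, and to a polynomial at the transition. Since these are bounds on $\nu$, they also apply to other methods whose analysis uses the error bound of Definition 2.1, such as those of [7, 9].

For an arbitrary matrix, the gain in Theorem 4.2 may be only a constant factor. Theorem 4.4 uses Gaussian entries and a bounded aspect ratio. We do not claim that its exponents in $\Delta$ and $\rho$, or the exponent $17$, are optimal.

## References

[1] Z. Yuan, H. Zhang and H. Wang, Sparse sampling Kaczmarz-Motzkin method with linear convergence, arXiv:2101.04807.

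[2] T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *J. Fourier Anal. Appl.* 15 (2009).

[3] D. A. Lorenz, F. Schöpfer and S. Wenger, The linearized Bregman method via split feasibility problems: analysis and generalizations, *SIAM J. Imaging Sci.* 7 (2014).

[4] F. Schöpfer and D. A. Lorenz, Linear convergence of the randomized sparse Kaczmarz method, *Math. Program.* 173 (2019).

[5] J. Haddock and A. Ma, Greed works: an improved analysis of sampling Kaczmarz-Motzkin, *SIAM J. Math. Data Sci.* 3 (2021).

[6] M.-J. Lai and W. Yin, Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm, *SIAM J. Imaging Sci.* 6 (2013).

[7] L. Tondji, I. Necoara and D. A. Lorenz, Acceleration and restart for the randomized Bregman-Kaczmarz method, arXiv:2310.17338.

[8] Z. Yuan, L. Zhang, H. Wang and H. Zhang, Adaptively sketched Bregman projection methods for linear systems, arXiv:2112.14456.

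[9] L. Tondji and D. A. Lorenz, Faster randomized block sparse Kaczmarz by averaging, arXiv:2203.10838.

[10] L. Zhang, J. Zeng, H. Wang and H. Zhang, Adaptive momentum via minimal dual function for accelerating randomized sparse Kaczmarz, arXiv:2603.29276.

[11] V. Leplat, Z. Dong and J. Yin, A unified framework for randomized row-action methods for structured data fitting and constraint geometry, arXiv:2610.14764.

[12] Y. Shmalo, Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem, arXiv:2607.06249.

[13] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, *Inf. Inference* 3 (2014).

[14] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, The convex geometry of linear inverse problems, *Found. Comput. Math.* 12 (2012).

[15] S. Oymak, B. Recht and M. Soltanolkotabi, Sharp time-data tradeoffs for linear inverse problems, *IEEE Trans. Inform. Theory* 64 (2018).

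[16] V. Roulet, N. Boumal and A. d'Aspremont, Computational complexity versus statistical performance on sparse recovery problems, *Inf. Inference* 9 (2020).

[17] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[18] Q. Zhou, Monte Carlo simulation for Lasso-type problems by estimator augmentation, *J. Amer. Statist. Assoc.* 109 (2014).

[19] M. Bayati and A. Montanari, The LASSO risk for Gaussian matrices, *IEEE Trans. Inform. Theory* 58 (2012).

[20] L. Miolane and A. Montanari, The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning, *Ann. Statist.* 49 (2021).

[21] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, Springer, 1988.

[22] D. Amelunxen and P. Bürgisser, A coordinate-free condition number for convex programming, *SIAM J. Optim.* 22 (2012).

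[23] D. Amelunxen and P. Bürgisser, Probabilistic analysis of the Grassmann condition number, *Found. Comput. Math.* 15 (2015).
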